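# The Price of Steering Vector Mismatch Is a Channel Capacity: Near-Maximin Detectors for Small False Alarm Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Subspace detectors guard against steering vector errors by enlarging the set of plausible steering vectors to a linear space. This paper determines how much such protection has to cost. We consider a nonfluctuating target in Gaussian clutter of known covariance, a fixed detection probability $\beta\ge1/2$, and a false alarm probability $\eta$ tending to zero. For every compact set of steering vectors, in every dimension, we prove that the least SNR at which some detector covers the set exceeds the SNR needed for a known signal by a Shannon capacity. The channel is the Gaussian channel whose inputs are the admissible echoes, at an amplitude given by a scalar equation. The relative error is $O(1/\sqrt{\log(1/\eta)})$, uniformly in the set and the dimension. A likelihood ratio test with a closed-form threshold attains this performance. For a Doppler interval and a fixed number of pulses, the penalty is, up to a vanishing additive error, the capacity of Smith's amplitude-limited scalar channel. On a fixed interval, a subspace detector of rank $r\ge2$ asymptotically pays at least $2(r-1)$ times this penalty. For unknown clutter, the guarantees hold asymptotically among tests based on a fixed number of adaptive filter outputs whose covariance is consistently estimated.

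**Index Terms**—Steering vector mismatch, maximin detection, matched subspace detectors, Doppler uncertainty, channel capacity, Ehrhard inequality.

## I. INTRODUCTION

A radar rarely knows the signature of its target exactly, and a filter matched to the wrong signature loses power quickly [2], [3]. The usual remedies assume that the signature lies in a subspace [4], [5] or in a cone [6], or they maximize the likelihood over the uncertain parameter [7]. Ben Atitallah, Kammoun, Alouini and Al-Naffouri [1] take the first route for an uncertain Doppler frequency. They replace the curve of steering vectors by its dominant eigenspace, and they tune a regularized covariance estimate for the resulting detector. In their simulations the matched filter wins for small errors and the subspace detector wins for large ones.

Such comparisons leave the underlying question open. Given the set of plausible steering vectors, what is the least SNR at which *any* detector covers it, and which detector does so?

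This is the minimax detection problem for an inaccurately known signal [8]. Sharp constants are available for particular sets, such as ellipsoids and sparse vectors [9]. Recent work on general sets [10], [11] concerns fixed error probabilities and leaves multiplicative constants undetermined. That precision cannot rank radar designs, which may differ by a fraction of a decibel.

We answer the question in the limit of small false alarm probability. Let $s_0$ be the SNR needed for a completely known signal in Gaussian clutter of known covariance. For any compact set of steering vectors and any fixed detection probability $\beta\ge1/2$, the least sufficient SNR, on a linear scale, is

$$s^\star=s_0+\mathcal C\cdot\Big(1+O\big(1/\sqrt{\log(1/\eta)}\big)\Big). \tag{1}$$

Here $\mathcal C$ is the capacity, in nats, of the Gaussian channel whose inputs are the admissible echoes, at the amplitude defined in (5) below. The implied constant depends only on $\beta$. The detector that attains (1) averages the likelihood over the capacity-achieving input distribution.

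Links between composite testing and channel capacity are not new. For smooth families of fixed dimension, Clarke and Barron [12], [13] computed the information lost by a Bayes mixture, related it to testing, and showed that Jeffreys' prior asymptotically minimizes its worst case. The prior that we use also arises in growth-optimal testing [14], and finite-blocklength versions of the identity (3) appear in [15]. A standard concentration argument shows that the best achievable $\log(1/\eta)$ at SNR $s$ is $s-\mathcal C+O(\sqrt s)$. That error swamps the capacity of a Doppler interval, which is $O(\log s)$. It also swamps $\log(1/\eta)$ itself for very large sets.

What is new in (1) is that the error is a vanishing fraction of the capacity, for all sets at once. The proof uses Ehrhard's inequality to replace the log-likelihood ratio by a convex function of one Gaussian variable. It then bounds the nonlinear part of that function by an estimation error, which the capacity controls.

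Section II states the problem. Section III defines the capacity and the detector, and recalls two Gaussian inequalities. Section IV gives the main theorem and applies it to Doppler uncertainty and to adaptive filters. Section V compares the optimum with matched and subspace detectors. The proofs are in the appendices.

*Notations:* Vectors and matrices are in boldface, $(\cdot)^*$ is the conjugate transpose, and $\langle\cdot,\cdot\rangle$ is the real inner product. The variables $Z$ and $\mathbf g$ are standard Gaussian in $\mathbb R$ and $\mathbb R^d$. The density, distribution function and tail of $Z$ are $\phi$, $\Phi$ and $Q$. We write $\gamma$ for the law of $\mathbf g$, $\gamma_{\mathbf v}$ for that of $\mathbf v+\mathbf g$, and $\gamma_\pi=\int\gamma_{\mathbf v}\,\pi(d\mathbf v)$. Relative entropy is $D$, mutual information is $I$, and logarithms are natural.

## II. PROBLEM STATEMENT

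The observation $\mathbf y\in\mathbb C^N$ obeys one of the hypotheses

$$H_0:\ \mathbf y=\sqrt\tau\,\mathbf C^{1/2}\mathbf w,\qquad H_1:\ \mathbf y=\alpha\mathbf v+\sqrt\tau\,\mathbf C^{1/2}\mathbf w .$$

Here $\mathbf w\sim\mathcal{CN}(0,\mathbf I_N)$, the phase of $\alpha$ is unknown, and $\mathbf v$ lies in a known set $\mathcal V$. The SNR is $s=|\alpha|^2\mathbf v^*\mathbf C^{-1}\mathbf v/\tau$. We call $a=\sqrt{2s}$ the *amplitude*.

**Assumption A-1.** The matrix $\mathbf C\succ0$ and the texture $\tau$ are known. (Section IV-C removes this assumption.)

Let $\tilde{\mathbf y}=(\tau\mathbf C)^{-1/2}\mathbf y$, and view $\boldsymbol\xi=\sqrt2\,\tilde{\mathbf y}$ as a vector of $\mathbb R^d$ with $d=2N$. The problem becomes

$$H_0:\ \boldsymbol\xi=\mathbf g,\qquad H_1:\ \boldsymbol\xi=a\mathbf u+\mathbf g,\quad \mathbf u\in\mathcal U, \tag{2}$$

where $\mathcal U$ consists of the vectors $\mathbf C^{-1/2}\mathbf v/\|\mathbf C^{-1/2}\mathbf v\|$ with all possible phases. We need only the following property of $\mathcal U$.

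**Assumption A-2.** The set $\mathcal U$ is a nonempty compact subset of the unit sphere of $\mathbb R^d$.

A test, possibly randomized, *covers* $\mathcal U$ at amplitude $a$ if its false alarm probability is at most $\eta$ and its detection probability is at least $\beta$ for every $\mathbf u\in\mathcal U$. Let $s^\star$ be the infimum of the SNRs at which some test covers $\mathcal U$. Put

$$q=Q^{-1}(\eta),\qquad z=\Phi^{-1}(\beta),\qquad M=\beta/\phi(z).$$

**Assumption A-3.** We have $1/2\le\beta<1$ and $q\ge2(1+z)$.

Note that $q\sim\sqrt{2\log(1/\eta)}$ as $\eta\to0$. Also $M\ge1+z$, since $\Phi/\phi$ exceeds $1$ at the origin and has derivative at least $1$ on $[0,\infty)$. If $\mathcal U$ is a single point, the Neyman–Pearson lemma shows that the least amplitude is $q+z$. Thus $s_0=(q+z)^2/2$.

## III. CAPACITY OF A SET OF STEERING VECTORS

### A. The capacity

For a prior $\pi$ on $a\mathcal U$, let $I(\pi)=I(\mathbf v;\mathbf v+\mathbf g)$ with $\mathbf v\sim\pi$. Define $\mathcal C(a)=\max_\pi I(\pi)$. We use three standard facts.

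First,

$$I(\pi)=\int D(\gamma_{\mathbf v}\|\gamma_\pi)\,\pi(d\mathbf v)=\frac{a^2}2-D(\gamma_\pi\|\gamma). \tag{3}$$

Second, $\mathcal C(a)\le\sup_{\mathbf v\in a\mathcal U}D(\gamma_{\mathbf v}\|\gamma_\pi)$ for every $\pi$. A capacity-achieving prior exists. It satisfies $D(\gamma_{\mathbf v}\|\gamma_\pi)\le\mathcal C(a)$ for all $\mathbf v\in a\mathcal U$, with equality $\pi$-almost everywhere [16].

Third, for bounded $\mathbf v$, the map $t\mapsto I(\mathbf v;\sqrt t\,\mathbf v+\mathbf g)$ is concave, and its derivative is half the minimum mean square error [17]. Hence

$$\mathbb E\|\mathbf v-\mathbb E[\mathbf v\mid\mathbf v+\mathbf g]\|^2\le2I(\mathbf v;\mathbf v+\mathbf g). \tag{4}$$

It also follows that $\mathcal C(a)$ is nondecreasing and $\mathcal C(a)/a^2$ is nonincreasing.

Therefore $F(a)=a^2/2-\mathcal C(a)$ is continuous and $F(a)/a^2$ is nondecreasing. Moreover $F(a)\to\infty$, because $\mathcal C(a)\le\frac d2\log(1+a^2/d)$. So there is a unique $a_0\ge q$ with

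$$\frac{a_0^2}2-\mathcal C(a_0)=\frac{q^2}2. \tag{5}$$

We write $\delta=a_0-q$.

### B. The detector

For a prior $\pi$ on $a\mathcal U$, consider the test that decides $H_1$ when

$$\Lambda_\pi(\boldsymbol\xi)\triangleq\log\int e^{\langle\mathbf v,\boldsymbol\xi\rangle-a^2/2}\,\pi(d\mathbf v)\ \ge\ \frac{q^2}2. \tag{6}$$

The *capacity detector* is (6) with $a=a_0$ and a capacity-achieving prior. It does not depend on $\beta$.

The gradient of $\Lambda_\pi$ is the posterior mean of $\mathbf v$. Thus $\Lambda_\pi$ is convex and $a$-Lipschitz.

### C. Two Gaussian inequalities

**Proposition 1** ([18]). *For nonempty convex sets $A,B\subset\mathbb R^d$ of positive measure and $0<\epsilon<1$,*

$$\Phi^{-1}\big(\gamma((1-\epsilon)A+\epsilon B)\big)\ge(1-\epsilon)\Phi^{-1}(\gamma(A))+\epsilon\,\Phi^{-1}(\gamma(B)).$$

*Consequently, if $G$ is convex and $a$-Lipschitz, then $G(\mathbf g)$ has the law of $\psi(Z)$ for a nondecreasing, convex, $a$-Lipschitz function $\psi$.*

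The function $\psi$ is the quantile function of $G(\mathbf g)$ composed with $\Phi$. Its convexity comes from applying the inequality to sublevel sets, and its Lipschitz bound comes from Gaussian isoperimetry. This way of using Ehrhard's inequality is taken from [19], [20].

**Proposition 2** ([21]). *Let $h:\mathbb R^d\to[0,1]$, let $0<t<1$, and put $h_t(\mathbf x)=\mathbb E\,h(t\mathbf x+\sqrt{1-t^2}\,\mathbf g)$. Then*

$$\mathbb E\log h_t(\mathbf g)\ge\frac{\log\mathbb E\,h(\mathbf g)}{1-t^2}.$$

This is reverse hypercontractivity with exponents $0$ and $1-t^2$, combined with $h^{1-t^2}\ge h$. Its use in converse bounds is due to [22].

## IV. PERFORMANCE OF DETECTORS UNDER MISMATCH

### A. Arbitrary sets of steering vectors

**Theorem 3** (Achievability and converse). *Consider problem (2) under Assumptions A-2 and A-3.*

1. *Let $a\ge q$, and let $\pi$ be a prior on $a\mathcal U$ with $D(\gamma_{\mathbf v}\|\gamma_\pi)\le(a^2-q^2)/2$ for all $\mathbf v\in a\mathcal U$. Then the test (6) covers $\mathcal U$ at every amplitude*
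$$b\ge q+z+(a-q)\Big(1+\frac{32(1+z)}q\Big).$$
*In particular, this holds for the capacity detector, with $a-q=\delta$.*

2. *If any test covers $\mathcal U$ at amplitude $b$, then*
$$b\ge q+z+\delta\Big(1-\frac{9M}q\Big).$$

*Proof.* See Appendix A. ∎

**Corollary 4.** *Under the same assumptions, there is a constant $c_\beta$, depending only on $\beta$, such that*

$$\big|s^\star-s_0-\mathcal C(a_0)\big|\le c_\beta\,\frac{\mathcal C(a_0)}q .$$

*The capacity detector covers $\mathcal U$ at every SNR of at least $s_0+(1+c_\beta/q)\,\mathcal C(a_0)$.*

*Proof.* At amplitude $q+z+\theta\delta$, the SNR exceeds $s_0$ by $\theta\delta(q+z)+\theta^2\delta^2/2$. By (5), $\mathcal C(a_0)=\delta q+\delta^2/2$. Theorem 3 gives $\theta=1+O(1/q)$ in both directions. ∎

The corollary requires no smoothness, symmetry or bound on the size of $\mathcal U$. The capacity may be small and bounded, or it may account for almost all of $s^\star$.

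The order $1/q$ cannot be improved when $\beta>1/2$. For $\mathcal U=\{\pm\mathbf u\}$ the two-sided test is maximin, and $Q^{-1}(\eta/2)=q+(\log2)/q+O(q^{-3})$. This gives $s^\star-s_0=(1+z/q)\log2+O(q^{-2})$, whereas $\mathcal C(a_0)$ is exponentially close to $\log 2$.

The constants in Theorem 3 are not optimized, and the two bounds are close only for very small $\eta$. The false alarm guarantee of (6) needs no asymptotics: it holds for every prior and every $\eta<1/2$ (Lemma 8).

### B. Doppler uncertainty

Let $\mathbf p(f)=(1,e^{j2\pi f},\dots,e^{j2\pi(N-1)f})^T$ and $\mathbf u(f)=\mathbf C^{-1/2}\mathbf p(f)/\|\mathbf C^{-1/2}\mathbf p(f)\|$. Suppose that $f$ lies in a closed interval $J$, and that the phase is unknown. The length of the whitened Doppler curve is

$$L=\int_J\big(\|\mathbf u'(f)\|^2-|\mathbf u(f)^*\mathbf u'(f)|^2\big)^{1/2}df .$$

In white clutter, $L=\pi|J|\sqrt{(N^2-1)/3}$.

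Let $\mathcal C_0(a)$ be the capacity of the planar Gaussian channel with input on the circle of radius $a$. Let $\mathcal C_1(A)$ be the capacity of the scalar channel $X+Z$ under the constraint $|X|\le A$. Smith [23] proved that the optimal input of the scalar channel has finite support. It is known [23], [24] that

$$\log\frac{2A}{\sqrt{2\pi e}}\le\mathcal C_1(A)\le\min\Big\{\tfrac12\log(1+A^2),\ \log\Big(1+\frac{2A}{\sqrt{2\pi e}}\Big)\Big\}. \tag{7}$$

These two channels define an explicit filter bank. Put

$$a_1^2=q^2+2\,\mathcal C_0(q)+2\,\mathcal C_1(qL/2)+\frac{2\log q}q .$$

Let Smith's input for $A=a_1L/2$ have mass $w_k$ at $a_1\theta_k$. Let $f_k\in J$ be the frequency at signed arc length $\theta_k$ from the midpoint of the curve. With $I_0$ the modified Bessel function, the bank decides $H_1$ when

$$\sum_kw_k\,I_0\big(\sqrt2\,a_1|\mathbf u(f_k)^*\tilde{\mathbf y}|\big)\ge e^{(a_1^2+q^2)/2}. \tag{8}$$

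Let $s_{\rm m}$ be the least SNR when the Doppler frequency is known and only the phase is unknown.

**Theorem 5** (Doppler uncertainty). *Let Assumption A-1 hold. Fix $N\ge2$, $\mathbf C$, $\beta\in[1/2,1)$ and a closed interval $J_0$ of length less than $1$. As $\eta\to0$, uniformly over closed intervals $J\subset J_0$,*

$$s^\star=s_{\rm m}+\mathcal C_1(qL/2)+O\Big(\frac{\log q}q\Big).$$

*The bank (8) covers $J$ at SNR $s^\star+O(\log q/q)$.*

*Proof.* See Appendix B. ∎

The interval may shrink with $\eta$, so the theorem describes the whole passage from negligible to large mismatch. For $A$ below about $1.66$, Smith's input is uniform on $\{\pm A\}$ [25]. In that range the bank has two filters, one at each end of $J$, and none at the nominal frequency. For a fixed interval of positive length, (7) shows that the penalty is $\log(qL/\sqrt{2\pi e})+o(1)$.

### C. Adaptive filters

Now let $\mathbf C_N$ and $\tau$ be unknown, and let $N\to\infty$ with $\eta$ and $\beta$ fixed. The receiver forms $r$ filter outputs $\mathbf W_N^*\mathbf y$, where $\mathbf W_N$ is computed from secondary data independent of $\mathbf y$. We condition on those data and on $\tau$, which allows compound Gaussian clutter. Write $\boldsymbol\Sigma_N=\mathbf W_N^*\mathbf C_N\mathbf W_N$. The *output amplitude* of a target is

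$$b_N=\sqrt{2/\tau}\;|\alpha|\,\|\boldsymbol\Sigma_N^{-1/2}\mathbf W_N^*\mathbf v\|.$$

**Assumption A-4.**

- The number $r$ is fixed, $\boldsymbol\Sigma_N\succ0$, and $\mathbf W_N^*\mathbf v\ne0$ on the compact set $\mathcal V_N$.
- An estimate $\hat{\boldsymbol\Sigma}_N\succ0$, computed from the secondary data, satisfies $\hat{\boldsymbol\Sigma}_N^{-1/2}\boldsymbol\Sigma_N\hat{\boldsymbol\Sigma}_N^{-1/2}\to\mathbf I_r$.
- An estimate $\hat\tau$ satisfies $\hat\tau/\tau\to1$ in probability, both under $H_0$ and along targets of bounded output amplitude.

Covariance estimates for the filters built from the regularized sample covariance matrix and the regularized Tyler estimator are constructed in [1, Proposition 6]. We use only Assumption A-4.

Let $\mathcal U_N$ consist of the normalized vectors $\boldsymbol\Sigma_N^{-1/2}\mathbf W_N^*\mathbf v$ with all phases, and let $\delta_N$ be its value of $\delta$. Define $\hat{\mathcal U}_N$ in the same way from $\hat{\boldsymbol\Sigma}_N$. The *adaptive capacity detector* applies the capacity detector of $\hat{\mathcal U}_N$ to $\sqrt2\,(\hat\tau\hat{\boldsymbol\Sigma}_N)^{-1/2}\mathbf W_N^*\mathbf y$.

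**Theorem 6** (Adaptive detection). *Under Assumptions A-3 and A-4, the adaptive capacity detector satisfies $\limsup P_{\rm fa}\le\eta$. It satisfies $\liminf P_{\rm d}\ge\beta$ along every sequence of targets whose output amplitudes are bounded and obey, for some $\epsilon>0$,*

$$b_N\ge q+z+\delta_N\big(1+32(1+z)/q\big)+\epsilon .$$

*No test based on $\mathbf W_N^*\mathbf y$ covers $\mathcal V_N$ at an output amplitude below $q+z+\delta_N(1-9M/q)$, even if it knows $\mathbf C_N$ and $\tau$.*

*Proof.* See Appendix C. ∎

The converse concerns the given filters. We make no claim that those filters are optimal.

## V. COMPARISON WITH MATCHED AND SUBSPACE DETECTORS

We return to the setting of Theorem 5. Let $\mathbf P$ project onto an $r$-dimensional subspace of $\mathbb C^N$, which may depend on $\eta$. Consider the test that thresholds $\|\mathbf P\tilde{\mathbf y}\|^2$ or, for $r<N$, its normalized form $\|\mathbf P\tilde{\mathbf y}\|^2/\|\tilde{\mathbf y}\|^2$. Let $s_{\mathbf P}$ be the least SNR at which this test covers $J$.

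**Proposition 7.** *In the setting of Theorem 5, let $f_\pm$ be the endpoints of $J$, and let $\vartheta=\arccos|\mathbf u(f_-)^*\mathbf u(f_+)|$. If $r=1$, then $s_{\mathbf P}-s_{\rm m}\ge s_{\rm m}\tan^2(\vartheta/2)$. If $r\ge2$, then as $\eta\to0$,*

$$s_{\mathbf P}-s_{\rm m}\ge(r-1)\log\frac{q^2}{2e}-\log(r-1)!-o(1).$$

*Proof.* See Appendix D. ∎

The table lists the resulting excess over $s_{\rm m}$ in two regimes. Entries in the first two rows are lower bounds.

| Detector | $qL/2\to A\in(0,\infty)$ | Fixed interval, $L>0$ |
|---|---|---|
| Any single filter | $A^2/2-o(1)$ | order $q^2$ |
| Any subspace of rank $r\ge2$ | $2(r-1)\log q-O(1)$ | $2(r-1)\log q-O(1)$ |
| Optimum, attained by (8) | $\mathcal C_1(A)+o(1)$ | $\log q+O(1)$ |

Since $\mathcal C_1(A)\le\frac12\log(1+A^2)<A^2/2$, the bank (8) asymptotically beats both classical designs in both regimes. On a fixed interval, a rank-three subspace, which is the rank used in the experiments of [1], pays asymptotically at least four times the necessary penalty. This ratio concerns the excess over $s_{\rm m}$, not the total SNR.

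## VI. CONCLUSION

For Gaussian clutter of known covariance and small false alarm probabilities, the SNR lost to an uncertain steering vector equals the capacity of the set of admissible echoes, up to a uniformly vanishing relative error. The capacity-achieving input supplies the detector, so results on constrained Gaussian channels become detector designs. Smith's input solves the Doppler problem in this way. We have not determined the exact maximin test at a fixed false alarm probability. Fluctuating targets and a finite amount of secondary data also remain to be treated.

## APPENDIX A: PROOF OF THEOREM 3

We first prove three lemmas. In each of them, $\pi$ is a prior on $a\mathcal U$ and $\Lambda=\Lambda_\pi$.

**Lemma 8.** *For $u>0$, $\mathbb P[\Lambda(\mathbf g)\ge u^2/2]\le Q(u)$.*

*Proof.* Represent $\Lambda(\mathbf g)$ as $\psi(Z)$ by Proposition 1, so that $\mathbb Ee^{\psi(Z)}=1$. Bounding $\psi$ below by a tangent at $t$, of slope $\sigma$, gives

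$$1\ge e^{\psi(t)-\sigma t+\sigma^2/2}\ge e^{\psi(t)-t^2/2}.$$

Thus $\psi(t)\le t^2/2$ for all $t$. Since $\psi$ is nondecreasing, $\psi(Z)\ge u^2/2$ forces $Z\ge u$. ∎

**Lemma 9.** *Let $G$ be convex and $a$-Lipschitz, with $\psi$ as in Proposition 1. For a unit vector $\mathbf u$, put $\theta=a-\mathbb E\langle\mathbf u,\nabla G(\mathbf g)\rangle$. Then*

$$-\tfrac32\theta\le\psi(-z)-\mathbb EG(\mathbf g)+az\le M\theta .$$

*Proof.* Gaussian integration by parts and the rearrangement inequality give

$$\mathbb E\psi'(Z)=\mathbb E[Z\psi(Z)]\ge\mathbb E[\langle\mathbf u,\mathbf g\rangle G(\mathbf g)]=a-\theta .$$

So $h=a-\psi'$ is nonnegative and $\int h\phi\le\theta$. Writing $\psi(Z)-\psi(-z)$ as an integral of $\psi'$ and taking expectations yields

$$\psi(-z)-\mathbb E\psi(Z)+az=\int_{-z}^\infty hQ-\int_{-\infty}^{-z}h\Phi .$$

The ratio $Q/\phi$ decreases, so it is at most $M$ on $[-z,\infty)$. The ratio $\Phi/\phi$ increases, so it is at most $\sqrt{\pi/2}<3/2$ on $(-\infty,-z]$. ∎

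For $\mathbf v\in a\mathcal U$, observe $\mathbf v+\mathbf g$ and draw $\mathbf v'$ from the posterior under $\pi$. Put $e_{\mathbf v}=\mathbb E\|\mathbf v'-\mathbf v\|^2$. Since $\nabla\Lambda$ is the posterior mean and $\|\mathbf v\|=\|\mathbf v'\|=a$,

$$\mathbb E\Lambda(\mathbf v+\mathbf g)=\frac{a^2}2-D(\gamma_{\mathbf v}\|\gamma_\pi),\qquad\mathbb E\langle\mathbf v,\nabla\Lambda(\mathbf v+\mathbf g)\rangle=a^2-\frac{e_{\mathbf v}}2. \tag{9}$$

When $\mathbf v\sim\pi$, the vectors $\mathbf v$ and $\mathbf v'$ are conditionally independent draws from the posterior. Hence (4) gives

$$\int e_{\mathbf v}\,\pi(d\mathbf v)\le4I(\pi). \tag{10}$$

The next lemma gives a bound of the same kind at every point, including points outside the support of $\pi$.

**Lemma 10.** *If $D(\gamma_{\mathbf v}\|\gamma_\pi)\le R$ for all $\mathbf v\in a\mathcal U$, then $e_{\mathbf v}\le16R$ for all $\mathbf v\in a\mathcal U$.*

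*Proof.* Fix $\mathbf v$. Write $e=e_{\mathbf v}$, $\boldsymbol\Delta=\mathbf v'-\mathbf v$ and $K=I(\mathbf v';\mathbf g)$. The logarithm of the posterior density with respect to $\pi$ is

$$\langle\boldsymbol\Delta,\mathbf g\rangle-\tfrac12\|\boldsymbol\Delta\|^2+\log\frac{d\gamma_{\mathbf v}}{d\gamma_\pi}(\mathbf v+\mathbf g).$$

Its expectation is finite and at least $K$. Therefore

$$K+e/2\le\mathbb E\langle\boldsymbol\Delta,\mathbf g\rangle+R. \tag{11}$$

Let $\boldsymbol\xi'=\mathbf v'+\mathbf g'$ with fresh noise $\mathbf g'$, and let $\mathbf m=\mathbb E[\mathbf v'\mid\boldsymbol\xi']$. Data processing and the hypothesis give

$$I(\mathbf g;\boldsymbol\xi')\le I(\mathbf v';\boldsymbol\xi')\le\mathcal C(a)\le R.$$

By (4), $\mathbb E\|\mathbf v'-\mathbf m\|^2\le2R$. By Jensen's inequality, $\mathbb E\|\mathbf m-\mathbf v\|^2\le e$.

A law with mean $\boldsymbol\mu$ has relative entropy at least $\|\boldsymbol\mu\|^2/2$ from $\gamma$. Hence $\mathbb E\|\mathbb E[\mathbf g\mid Y]\|^2\le2I(\mathbf g;Y)$ for any random variable $Y$. We apply this with $Y=(\mathbf v',\mathbf g')$ and with $Y=\boldsymbol\xi'$, and use the Cauchy–Schwarz inequality:

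$$\mathbb E\langle\mathbf v'-\mathbf m,\mathbf g\rangle\le2\sqrt{RK}\le R+K,\qquad\mathbb E\langle\mathbf m-\mathbf v,\mathbf g\rangle\le\sqrt{2Re}\le e/4+2R.$$

Inserting the sum of these bounds in (11) gives $e/4\le4R$. ∎

### 1) Achievability

Lemma 8 bounds the false alarm probability by $\eta$. Put $R=(a^2-q^2)/2$ and $\lambda=b/a\ge1$. The hypothesis on $b$ reads

$$b-a\ge z+32(1+z)(a-q)/q. \tag{12}$$

Fix $\mathbf v\in a\mathcal U$, and let $k(t)=\mathbb E\Lambda(t\mathbf v+\mathbf g)$. This function is convex, and $k(1)\ge q^2/2$ by (9).

*Case $a-q\le a/16$.* Let $\kappa=8R/a^2$, so that $\kappa\le8(a-q)/a\le1/2$. By (9), Lemma 10 and convexity,

$$k'(\lambda)\ge k'(1)\ge a^2(1-\kappa),\qquad k(\lambda)\ge q^2/2+a(b-a)(1-\kappa).$$

Apply Lemma 9 to $G=\Lambda(\lambda\mathbf v+\cdot)$ with $\mathbf u=\mathbf v/a$. Here $\theta=a-k'(\lambda)/a\le a\kappa$, so

$$\psi(-z)\ge\frac{q^2}2+a\Big[(b-a)(1-\kappa)-z-\tfrac32\kappa\Big].$$

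By (12), $b-a\ge z+(2z+3)\kappa$. Since $\kappa\le1/2$, the bracket is nonnegative. The detection probability is therefore at least $\mathbb P[Z\ge-z]=\beta$.

*Case $a-q>a/16$.* Now (12) gives $\lambda\ge1+2(1+z)/q$. By Assumption A-3, $\epsilon=1-1/\lambda\ge(1+z)/q$.

Suppose that the detection probability is below $\beta$. For $u\ge0$, consider the convex sets

$$A=\{\mathbf x:\Lambda(\lambda\mathbf v+\mathbf x)\le q^2/2\},\qquad B=\{\mathbf x:\Lambda(\mathbf x)\le u^2/2\}.$$

Then $\gamma(A)>\Phi(-z)$. Also $\gamma(B)\ge\Phi(u)$ by Lemma 8, with a limit when $u=0$. Since $(1-\epsilon)\lambda=1$, convexity gives

$$\Lambda(\mathbf v+\mathbf x)\le(1-\epsilon)q^2/2+\epsilon u^2/2\quad\text{for all }\mathbf x\in(1-\epsilon)A+\epsilon B.$$

By Proposition 1, this set has measure at least $\Phi(\epsilon u-z)$. Hence $\Lambda(\mathbf v+\mathbf g)$ is stochastically dominated by $(1-\epsilon)q^2/2+(Z+z)_+^2/(2\epsilon)$. Taking expectations,

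$$\frac{q^2}2\le k(1)<(1-\epsilon)\frac{q^2}2+\frac{1+z^2}{2\epsilon}.$$

Thus $\epsilon^2q^2<1+z^2$, which contradicts $\epsilon\ge(1+z)/q$.

### 2) Converse

Let $T:\mathbb R^d\to[0,1]$ be a test that covers $\mathcal U$ at amplitude $b$. Put $y=b-z$. The Neyman–Pearson lemma gives $y\ge q$. We must show that

$$a_0-y\le9M\delta/q.$$

This is immediate if $y\ge a_0$ or $q\le9M$, so assume that neither holds.

*Case $a_0\le2q$.* Let $\pi$ achieve $\mathcal C(b)$, and let $\Lambda=\Lambda_\pi$. For each $\mathbf v\in b\,\mathcal U$, represent $\Lambda(\mathbf v+\mathbf g)$ as $\psi_{\mathbf v}(Z)$. Since $d\gamma/d\gamma_\pi=e^{-\Lambda}$,

$$\eta\ge\int T\,d\gamma=\iint Te^{-\Lambda}\,d\gamma_{\mathbf v}\,\pi(d\mathbf v).$$

Subject to $\int T\,d\gamma_{\mathbf v}\ge\beta$, the inner integral is smallest when $T$ selects the largest values of $\Lambda$. As $\psi_{\mathbf v}$ is $b$-Lipschitz, the inner integral is at least

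$$\mathbb E\big[e^{-\psi_{\mathbf v}(Z)};Z>-z\big]\ge e^{-\psi_{\mathbf v}(-z)}\,\mathbb E\big[e^{-b(Z+z)};Z>-z\big]=e^{-\psi_{\mathbf v}(-z)+b^2/2-bz}\,Q(y).$$

Lemma 9 and (9) give

$$\psi_{\mathbf v}(-z)\le b^2/2-bz-D(\gamma_{\mathbf v}\|\gamma_\pi)+Me_{\mathbf v}/(2b).$$

We average over $\mathbf v$ using Jensen's inequality, (3) and (10), and obtain

$$Q(q)\ge Q(y)\exp\big\{\mathcal C(b)(1-2M/b)\big\}. \tag{13}$$

The bound $\phi(t)/Q(t)\le t+1/t$ gives

$$\log\frac{Q(q)}{Q(y)}\le(1+q^{-2})\frac{y^2-q^2}2.$$

The monotonicity properties of the capacity give

$$\mathcal C(b)\ge\mathcal C(y)\ge\frac{y^2}{a_0^2}\cdot\frac{a_0^2-q^2}2.$$

Inserting both bounds in (13), we find

$$1-\frac{q^2}{y^2}\ge\Big(1-\frac{3M}q\Big)\Big(1-\frac{q^2}{a_0^2}\Big).$$

Rearranging and using $a_0+q\le3q$ gives $a_0^2/y^2\le1+9M\delta/q^2$. Hence $a_0-y\le9M\delta y/(2q^2)\le9M\delta/q$.

*Case $a_0>2q$.* Let $t^2=1-1/q$, and define $T_t$ as in Proposition 2. Then $\int T_t\,d\gamma\le\eta\le e^{-q^2/2}$. For $\mathbf v\in b\,\mathcal U$, Proposition 2 applied to $T(\mathbf v+\cdot)$ gives

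$$\mathbb E\log T_t(\mathbf v/t+\mathbf g)\ge q\log\beta\ge-q.$$

By the variational formula for relative entropy, every prior $\pi$ on $(b/t)\,\mathcal U$ satisfies

$$D(\gamma_\pi\|\gamma)\ge\int\log T_t\,d\gamma_\pi-\log\int T_t\,d\gamma\ge q^2/2-q.$$

By (3), $F(b/t)\ge(1-2/q)F(a_0)$. Since $F(a)/a^2$ is nondecreasing, $(b/t)^2\ge(1-2/q)a_0^2$, and so $b\ge(1-3/q)a_0$. In this case $a_0\le2\delta$ and $q\le\delta$, whence

$$a_0-y\le3a_0/q+z\le(6+z)\delta/q\le9M\delta/q.$$

This completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 5

We compare the Doppler channel with a flat cylinder. The tool is the following form of the Sudakov–Fernique interpolation [26].

**Lemma 11.** *Let $\mathbf v_1,\mathbf v_2$ be bounded measurable maps from a set $B$ to Euclidean spaces, and put $d_i(\omega,\omega')=\|\mathbf v_i(\omega)-\mathbf v_i(\omega')\|$. For $\omega_0\in B$ and a finite nonzero measure $\pi$ on $B$, let*

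$$\Psi_i=\mathbb E\log\int_B\exp\Big\{\langle\mathbf v_i(\omega)-\mathbf v_i(\omega_0),\mathbf g_i\rangle-\tfrac12d_i(\omega,\omega_0)^2\Big\}\pi(d\omega),$$

*where $\mathbf g_1,\mathbf g_2$ are standard Gaussian. Then $|\Psi_1-\Psi_2|\le\frac34\sup_{B\times B}|d_1^2-d_2^2|$.*

*Proof.* Exchanging the deterministic terms costs at most half the supremum. Next interpolate between independent copies of the two Gaussian terms, with weights $\sqrt t$ and $\sqrt{1-t}$. By Gaussian integration by parts, the derivative in $t$ is one quarter of the mean of $d_1^2-d_2^2$ over two independent draws from the Gibbs measure. ∎

When $\pi$ is a probability measure, $-\Psi_i$ is the relative entropy between the output law at $\omega_0$ and the mixture. We denote it by $D_i(\omega_0)$.

*Geometry.* The curve $\mathbf u(f)$ is an injective immersion of $J_0$ in projective space, because the ratio of the first two entries of $\mathbf p(f)$ is $e^{j2\pi f}$. Parametrize it by arc length $\theta$, and choose its phase so that $\mathbf u^*\mathbf u'=0$ and $\|\mathbf u'\|=1$. Then $\mathbf u^*\mathbf u''=-1$, and $\mathbf u^*\mathbf u'''$ is purely imaginary. Thus $\mathbf u(\theta)^*\mathbf u(\theta+h)$ has real part $1-h^2/2+O(h^4)$ and imaginary part $O(|h|^3)$.

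For $\omega=(\varphi,\theta)$, put

$$\mathbf v_1(\omega)=ae^{j\varphi}\mathbf u(\theta),\qquad\mathbf v_2(\omega)=a(\cos\varphi,\sin\varphi,\theta).$$

The expansion above gives

$$|d_1^2-d_2^2|\le c\,d_2^4/a^2,\qquad c^{-1}d_2\le d_1\le c\,d_2. \tag{14}$$

The second statement follows from the first when $d_2/a$ is small, and from compactness and injectivity otherwise. The constant $c\ge1$ is obtained on $J_0$, so it serves for all $J$.

*The flat channel.* The channel $\mathbf v_2$ consists of two parallel channels. Its capacity is

$$\mathcal C_\flat(a)=\mathcal C_0(a)+\mathcal C_1(aL/2)=O(\log a).$$

It is achieved by the product $\pi_a$ of the uniform phase and Smith's input. For this prior, $D_2\le\mathcal C_\flat(a)$ everywhere, with equality $\pi_a$-almost everywhere.

*Localization.* We claim that, uniformly in $\omega_0$ and $J$, as $a\to\infty$,

$$D_1(\omega_0)=D_2(\omega_0)+O(1/a). \tag{15}$$

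Write $d_i$ for the distance to $\omega_0$. In either model, the integrand of Lemma 11 lies between

$$e^{-\|\mathbf g_i\|^2/2-d_i^2}\quad\text{and}\quad e^{\|\mathbf g_i\|^2-d_i^2/4}.$$

The upper bound and $D_2\le\mathcal C_\flat(a)$ give $\int e^{-d_2^2/4}\,d\pi_a\ge e^{-3-\mathcal C_\flat(a)}\ge2a^{-k}$ for a constant $k$. Hence $\pi_a\{d_2^2\le4k\log a\}\ge a^{-k}$.

Let $B=\{d_2^2\le K\log a\}$, where $K$ is a large constant. By the two bounds on the integrand and (14), the integral outside $B$ is at most $a^{-4}e^{3\|\mathbf g_i\|^2/2}$ times the integral over $B$, in both models. We have $\log(1+x)\le4x^{1/4}$, and $\mathbb Ee^{3\|\mathbf g_i\|^2/8}$ is a finite constant because $N$ is fixed. Restricting the integral to $B$ therefore changes each $\Psi_i$ by $O(1/a)$.

On $B\times B$, (14) gives $|d_1^2-d_2^2|=O(\log^2a/a^2)$. Lemma 11 now proves (15).

*Conclusion.* Since $\int D_1\,d\pi_a\le\mathcal C(a)\le\sup D_1$, both $\mathcal C(a)$ and $\sup D_1$ equal $\mathcal C_\flat(a)+O(1/a)$. It follows that $a_0^2=q^2+O(\log q)$, and the same holds for $a_1^2$ by definition.

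For these two amplitudes, the monotonicity of $\mathcal C_\flat(a)$ and of $\mathcal C_\flat(a)/a^2$ gives $\mathcal C_\flat(a)=\mathcal C_\flat(q)+O(\log^2q/q^2)$. By Corollary 4,

$$s^\star=s_0+\mathcal C_0(q)+\mathcal C_1(qL/2)+O(\log q/q).$$

Taking $J$ to be a point gives $s_{\rm m}=s_0+\mathcal C_0(q)+O(\log q/q)$. Subtracting proves the first assertion.

Finally, averaging over the phase shows that (8) is the test (6) for the prior $\pi_{a_1}$. For large $q$, this prior satisfies

$$\sup D_1\le\mathcal C_\flat(q)+O(1/q)\le(a_1^2-q^2)/2.$$

By part 1 of Theorem 3, the bank covers $J$ at SNR $s_0+(1+O(1/q))(a_1^2-q^2)/2$. This equals $s^\star+O(\log q/q)$. ∎

## APPENDIX C: PROOF OF THEOREM 6

The converse is part 2 of Theorem 3, applied to $\mathcal U_N$.

For the direct part, the singular values of $\mathbf B_N=\hat{\boldsymbol\Sigma}_N^{-1/2}\boldsymbol\Sigma_N^{1/2}$ tend to $1$. The bijection $\mathbf u\mapsto\mathbf B_N\mathbf u/\|\mathbf B_N\mathbf u\|$ from $\mathcal U_N$ to $\hat{\mathcal U}_N$ therefore changes all distances by $o(1)$, uniformly. By Lemma 11 and (3), the two capacities differ by $o(1)$ at bounded amplitudes.

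The roots of (5) are bounded because $r$ is fixed. Since $F(a)/a^2$ is nondecreasing, they differ by $o(1)$. So the value of $\delta$ for $\hat{\mathcal U}_N$ is $\delta_N+o(1)$.

The vector $\sqrt2\,(\tau\hat{\boldsymbol\Sigma}_N)^{-1/2}\mathbf W_N^*\mathbf y$, viewed in $\mathbb R^{2r}$, is Gaussian with covariance tending to the identity. Its mean is zero under $H_0$ and lies in $(b_N+o(1))\,\hat{\mathcal U}_N$ under $H_1$. Its law is thus within $o(1)$, in total variation, of the model (2) for $\hat{\mathcal U}_N$. Part 1 of Theorem 3 applies to that model for all large $N$.

Replacing $\tau$ by $\hat\tau$ moves this vector by $o(1)$ in probability. The acceptance region of (6) is convex. In fixed dimension, the Gaussian measure of the $t$-neighborhood of the boundary of a convex set is $O(t)$, uniformly in the set [27]. Both error probabilities therefore change by $o(1)$. ∎

## APPENDIX D: PROOF OF PROPOSITION 7

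Deleting the part of the signal orthogonal to the subspace can only raise the power of the normalized test. For signals of a given norm in the subspace, that test has constant power. It is then dominated by $\|\mathbf P\tilde{\mathbf y}\|^2$, which gives the Neyman–Pearson test against the uniform prior on that sphere. So it suffices to treat $\|\mathbf P\tilde{\mathbf y}\|^2$.

The power of this test increases with $s\|\mathbf P\mathbf u\|^2$. Let $s_r$ be the value of that quantity at which the power equals $\beta$. The same Neyman–Pearson argument gives $s_1=s_{\rm m}$.

For $r=1$, the triangle inequality for the angle between complex lines gives $\|\mathbf P\mathbf u(f)\|^2\le\cos^2(\vartheta/2)$ at one of the two endpoints. This proves the first claim.

For $r\ge2$ we have $s_{\mathbf P}\ge s_r$. Under $H_0$ the statistic has the Gamma law of shape $r$. With $\ell=\log(1/\eta)$, the threshold is therefore

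$$t_r=\ell+(r-1)\log\ell-\log(r-1)!+o(1).$$

Under $H_1$, with captured energy $a^2/2$, the statistic has the law of $(a+Z)^2/2+Y$, where $Y$ is an independent Gamma variable of shape $r-\frac12$. Conditioning on $Y$ and expanding $\sqrt{2(t_r-Y)}$ shows that the power is

$$\Phi\Big(a-\sqrt{2t_r}+\frac{r-1/2}{\sqrt{2t_r}}\Big)+O(1/t_r).$$

Setting this equal to $\beta$ gives

$$s_r=t_r+z\sqrt{2t_r}+z^2/2-(r-\tfrac12)+o(1).$$

Hence $s_r-s_1=(r-1)(\log\ell-1)-\log(r-1)!+o(1)$. The claim follows because $\ell\sim q^2/2$. ∎
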